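# Inverse-square dwell times without Lévy walks in landscapes modulated by 1/f noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time that an animal spends in a behavioral state often has a density close to $t^{-2}$, which is widely read as the signature of a Lévy walk. Costa, Sridhar, Wyart and Vergassola attributed such tails to slow modulation of a potential landscape, and obtained the exponent $-2$ in an adiabatic approximation with infinitely strong fluctuations. Here we treat a single trajectory without that approximation. We consider overdamped dynamics on an interval, in a landscape that obeys Arrhenius bounds and is driven by Gaussian $1/f$ noise built from Ornstein–Uhlenbeck modes. We first prove that, at any strength of modulation, the empirical distribution of dwell times converges almost surely to a law with tail $t^{-1+o(1)}$, the tail of an inverse-square density. We then determine, to logarithmic accuracy, how a finite recording bends and truncates this tail. Finally, we prove that a walker who reorients at each transition does not perform a Lévy walk. Observed during $[T,2T]$ and rescaled, its path converges to Brownian motion run on a multifractal clock. In the quartic double well, the longest run lasts $T^{1/2+o(1)}$ and the displacement is $T^{2-\sqrt2+o(1)}$, whatever the temperature and the strength of modulation.

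## I. Introduction

Animals alternate among stereotyped behaviors, and the durations of these behaviors are broadly distributed. Densities close to $t^{-2}$ have been reported in systems as different as the bacterial motor [2] and marine predators [3]. The usual interpretation is that the animal performs a Lévy walk, selected because it makes search efficient [4].

Costa, Sridhar, Wyart and Vergassola [1] proposed another origin. In worms and larval zebrafish, they found that heavy tails accompany a slow drift of the landscape that governs behavior. They modeled the drift by a hidden mode with relaxation time $\tau_s$ and temperature $T_s$, acting on a fast variable at temperature $T_x$. Freezing this mode and averaging Kramers' law over its Boltzmann distribution gives a density $t^{-2-cT_x/T_s}$.

Their proposal raises three questions. The exponent $-2$ requires $T_s\to\infty$, so why should it be common? A frozen mode produces a power law across a population, so what does one animal do when its hidden modes keep moving? And if modulation reproduces the dwell times of a Lévy walk, does it also reproduce the motion?

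We answer these questions for one-dimensional landscapes driven by Gaussian modes spread evenly over logarithmic timescales. Such modes add up to $1/f$ noise [6]. We show that arbitrarily weak modulation of this kind produces the inverse-square law along a single trajectory. Our main result is the scaling limit of the corresponding walker. It is a multifractal random walk [7], with an intermittency parameter selected by the dynamics.

## II. A fluctuating landscape with a continuum of slow modes

### A. Behavioral dynamics

The behavioral variable $x_t\in[-1,1]$ obeys

$$dx_t=-\partial_xU(x_t,s_t)\,dt+\sqrt{2T_x}\,dW_t, \tag{1}$$

with reflection at $\pm1$. The temperature $T_x>0$ is fixed, and the Wiener process $W$ is independent of the hidden variable $s$. We assume that $\partial_xU$ is $C^1$, and that it and its first derivatives are bounded by a polynomial in $|s|$.

The endpoints represent two behaviors. The *state* consists of $x$ and the last endpoint visited. A *transition* occurs when $x$ reaches the other endpoint, and a *dwell time* is the time between consecutive transitions.

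Let $p(y)$ be the supremum of the probability of a transition in $(1,2]$, over all states at time $0$ and all continuous paths with $|s|\ge y$ on $[0,2]$. Let $q(y)$ be the infimum of the probability of a transition in $(0,1]$, over all states and paths with $|s|\le y$ on $[0,1]$. Throughout, we assume the Arrhenius condition

$$\lim_{y\to\infty}\frac{-\log p(y)}{y}=\lim_{y\to\infty}\frac{-\log q(y)}{y}=\beta\in(0,\infty]. \tag{2}$$

Thus $\beta$ is the growth rate of the barrier with $|s|$, in units of $T_x$. Appendix F verifies Eq. (2), for every $k>0$ and $U_0\in C^2$, in two cases:

$$U=ks^2(x^2-1)^2\quad(\beta=\infty),\qquad U=U_0(x)+ksx\quad(\beta=2k/T_x). \tag{3}$$

The first is the double well of Ref. [1], restricted to the interval between its minima. The second deepens one well at the expense of the other.

### B. Hidden modes

We take $s_t=s_0+X_t$, where $s_0$ is fixed and $X$ is a continuous centered Gaussian process with stationary increments and $X_0=0$. By *$1/f$ noise* we mean

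$$\mathbb E X_t^2=2\int_1^\infty\big(1-e^{-|t|/\tau_s}\big)\rho(\tau_s)\frac{d\tau_s}{\tau_s}, \tag{4}$$

where $\rho\ge0$ is bounded and $\int_1^\infty|\rho-1|\,d\tau_s/\tau_s<\infty$. This is a sum of independent Ornstein–Uhlenbeck modes, with asymptotically equal variance per decade. Its amplitude is absorbed into $U$, so $k$ in Eq. (3) sets the strength of modulation.

For comparison, write $\mathbb E X_t^2=2\int_{\mathbb R}(1-\cos ft)S(f)\,df$. We say that $X$ has *index* $H\in(0,1)$ if $S(f)\asymp|f|^{-1-2H}$ for $|f|\le1$ and $S(f)\asymp f^{-2}$ for $|f|\ge1$. Here $\asymp$ denotes upper and lower bounds up to constant factors. Equation (4) satisfies these bounds with $H=0$.

Two numbers govern the $1/f$ case:

$$\kappa=\begin{cases}1/\beta+\beta/2,&\beta<\sqrt2,\\ \sqrt2,&\beta\ge\sqrt2,\end{cases}\qquad\alpha=\sqrt{\kappa^2+2}-\kappa. \tag{5}$$

The saturation of $\kappa$ is the freezing transition of logarithmically correlated fields [9]. Every landscape with $\beta\ge\sqrt2$, including the quartic double well, has $\alpha=2-\sqrt2$.

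## III. Heavy tails emerge along a single trajectory

### A. The long-time distribution of dwell times

**Theorem 1.** *Let $X$ be $1/f$ noise or have index $H\in(0,1)$. There is a nonrandom function $\Psi$, independent of $s_0$ and of the initial state, with the following property. For each $t$, among the dwell times that begin before the integer time $n$, the fraction that exceed $t$ converges almost surely to $\Psi(t)$ as $n\to\infty$.*

*(a) For $1/f$ noise there is a constant $\nu\in(0,\infty)$, defined in Appendix C, such that as $t\to\infty$,*

$$\Psi(t)=t^{-1+o(1)},\qquad\int_0^t\Psi(u)\,du\sim\frac{2\kappa}{\nu}\log t. \tag{6}$$

*(b) For index $H$, we have $\Psi(t)\asymp t^{H-1}$ for $t\ge1$.*

*(c) The convergence also holds when $s$ is one stationary Ornstein–Uhlenbeck mode, with variance $T_s$ and relaxation time $\tau_s\ge1$. If its mean and $T_s/\tau_s$ are held fixed, then $\Psi(t)\asymp t^{-1/2}$ for $1\le t\le c\tau_s$, with constants independent of $\tau_s$.*

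These tails correspond to the density exponents $-2$, $H-2$ and $-3/2$. Part (c) concerns the regime $1\ll\tau_s\ll T_{\rm expt}$ left open in Ref. [1], where the exponent $-1$ was suggested. For strong fluctuations, $T_s\propto\tau_s$, the exponent is $-3/2$.

Part (a) rests on a threshold. Over a time $L$, modes slower than $L$ provide a nearly constant background, while faster modes offer many chances to lower the barrier. A transition is very likely if the magnitude of the background is below $(\kappa-\delta)\log L$, and unlikely if it is above $(\kappa+\delta)\log L$ (Appendix B). The backgrounds that permit a transition therefore fill an interval of length about $2\kappa\log L$.

### B. Finite-size corrections

Consider a recording of duration $T$ made during $[T,2T]$. The transitions cut this window into intervals of lengths $\tau_1,\tau_2,\dots$, including the two incomplete ones. Let $N_T(t)$ count those longer than $t$.

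**Theorem 2.** *For $1/f$ noise, put $a_{\max}=\sqrt2/(\sqrt2+\kappa)$. As $T\to\infty$, the ratio $\log\max_i\tau_i/\log T$ converges in probability to $a_{\max}$. For $0<a<a_{\max}$,*

$$\frac{\log N_T(T^a)}{\log T}\longrightarrow\Sigma(a)=1-a-\frac{\kappa^2a^2}{2(1-a)}\quad\text{in probability.} \tag{7}$$

The limiting curve starts with slope $-1$, in agreement with Theorem 1, and then steepens. For the quartic double well it has no free parameter: $\Sigma(a)=(1-2a)/(1-a)$ and $a_{\max}=1/2$.

## IV. Slow modulation produces a multifractal random walk

Let a walker $\mathbf r_t$ move in the plane at unit speed. It draws an independent uniform heading at the start and at every transition.

Suppose first that its dwell times were drawn independently from the law in Eq. (6), as in a Lévy walk. By Wald's identity, the mean time from a transition to the start of a run longer than $t$ would be at most $\Psi(t)^{-1}\int_0^t\Psi=t^{1+o(1)}$. The recording would then contain straight stretches of length $T^{1-o(1)}$.

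To describe the actual walker, let $Y^\epsilon$ be a centered Gaussian process with $\mathbb E(Y^\epsilon_u-Y^\epsilon_v)^2=2\int_\epsilon^\infty\min(1,|u-v|/\ell)\,d\ell/\ell$. Define

$$M(u)=\lim_{\epsilon\to0}\frac{\int_0^ue^{\alpha Y^\epsilon_v}dv}{\int_0^1e^{\alpha Y^\epsilon_v}dv},\qquad0\le u\le1. \tag{8}$$

Since $0<\alpha<\sqrt2$, Kahane's theory of multiplicative chaos [8] shows that the limit exists in law. The function $M$ is continuous, strictly increasing and singular.

**Theorem 3.** *For $1/f$ noise, let $Q_T=\sum_i\tau_i^2$. As $T\to\infty$, we have $\log Q_T/\log T\to1+\alpha^2/2$ in probability, and*

$$\Big(\sqrt{2/Q_T}\,(\mathbf r_{T+uT}-\mathbf r_T)\Big)_{0\le u\le1}\ \Longrightarrow\ \big(\mathbf B_{M(u)}\big)_{0\le u\le1} \tag{9}$$

*in the uniform topology. Here $\mathbf B$ is a standard planar Brownian motion independent of $M$.*

The displacement is therefore $T^{1/2+\alpha^2/4+o(1)}$. For $\beta\ge\sqrt2$, the exponent is $2-\sqrt2\approx0.586$.

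Theorem 2 explains the value of $\alpha$. Runs of length $T^a$ contribute about $T^{2a+\Sigma(a)}$ to $Q_T$. This is largest at $a=a_*$, where

$$\frac{\alpha^2}{2}+\alpha\kappa=1,\qquad a_*=\frac{\alpha}{\alpha+\kappa}\le1-\frac1{\sqrt2}<0.3. \tag{10}$$

These runs are numerous, so they add up to Brownian motion. They occur at exceptionally high values of the slower modes, so they cluster in time and make the clock multifractal. The proof is in Appendix E.

## V. Discussion

A continuum of slow modes yields the inverse-square law without strong fluctuations or differences among individuals. This supports the mechanism of Ref. [1] and of the earlier motor model of Tu and Grinstein [5]. It also shows that a limiting histogram does not determine the large-scale motion. Unlike a Lévy walk, the modulated walker has a longest run of at most $T^{1/2+o(1)}$, a difference that recordings of increasing length could test.

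The exponents in Theorem 1 have precedents for level crossings. Ding and Yang [10] argued for $H-2$ in the return times of fractional Brownian motion, and Molchan [11] proved the related persistence exponent. Fuchikami and Ishioka [12] derived crossing exponents under the assumption of uncorrelated intervals, and their formula extrapolates to $-2$ at $1/f$. Theorem 1 establishes these values for activated dynamics along one trajectory. Theorems 2 and 3 show how strongly the intervals are in fact dependent. Escape driven by thermal fractional noise [13] and first passage with resampled jump rates [14] concern different mechanisms.

The closest mathematical results concern high values of logarithmically correlated fields. Daviaud [15] found the number of high points and the size of the largest high square of the planar free field. Fyodorov, Le Doussal and Rosso [16] studied such counts for $1/f$ noise. Biskup and Louidor [17] proved that intermediate level sets converge to multiplicative chaos, and Step 5 of Appendix E is a second-moment argument of that kind. In those works the level is prescribed. Here the hopping dynamics selects it. To our knowledge, Theorems 2 and 3 are new.

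Our proofs require Gaussian hidden modes that receive no feedback from behavior. They concern tails rather than pointwise densities, and they give no rate of convergence. Feedback and comparison with data remain open.

## Appendix A: Decomposing the noise by timescale

Constants $C,c$ may depend on the model and on fixed parameters, but not on lengths of time. "With high probability" means with probability tending to one. An interval is *free* if it contains no transition.

Conditionally on $s$, and for any initial state, the Markov property gives

$$\begin{aligned}\mathbb P\big((0,L]\text{ not free}\mid s\big)&\le\sum_{0\le j<L}p\Big(\inf_{[j-1,j+1]}|s|\Big),\\ \mathbb P\big((0,L]\text{ free}\mid s\big)&\le\exp\Big[-\sum_{0\le j\le L-1}q\Big(\sup_{[j,j+1]}|s|\Big)\Big].\end{aligned} \tag{A1}$$

In the first bound, the process must start by time $-1$. We have $q(y)>0$ for every $y$, because a large increment of $W$ overcomes a bounded drift. By Eq. (2), $p(y)\le Ce^{-by}$ for $b<\beta$, and $q(y)\ge ce^{-by}$ for $b>\beta$.

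We use the triangular covariances familiar from Ref. [7]. Inserting $e^{-|t|/\tau}=\int_0^\infty(1-|t|/\ell)_+\,\ell\tau^{-2}e^{-\ell/\tau}d\ell$ into Eq. (4) gives

$$\mathbb EX_t^2=2\int_0^\infty\min(1,|t|/\ell)\,w(\ell)\frac{d\ell}{\ell},\qquad w(\ell)=\int_1^\infty\rho(\tau)\frac{\ell^2}{\tau^2}e^{-\ell/\tau}\frac{d\tau}{\tau}.$$

For $\rho=1$, we have $w=1-(1+\ell)e^{-\ell}$. In general, $w\le C\min(1,\ell^2)$, $w(\ell)\to1$ as $\ell\to\infty$, and $\int_1^\infty|w-1|\,d\ell/\ell<\infty$.

For $1\le L\le R$, let the *band* $X^{L,R}$ be the stationary centered Gaussian process with covariance

$$\Gamma^{L,R}(t)=\int_L^R(1-|t|/\ell)_+\,w(\ell)\,\frac{d\ell}{\ell}.$$

When $L=1$, the lower limit is replaced by $0$. Disjoint bands are taken independent, and adjacent bands add. We can write

$$X_t=X^{1,R}_t-X^{1,R}_0+Z^R_t, \tag{A2}$$

where the independent remainder $Z^R$ collects the scales above $R$ and $Z^R_0=0$.

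Increments of $X^{L,R}$ and $Z^L$ over a time $t$ have variance at most $Ct/L$. The covariance formula, Dudley's bound and Gaussian concentration give three facts.

- **(G1)** The variance of $X^{L,R}$ is $\log(R/L)+O(1)$. Its restrictions to sets at mutual distance at least $R$ are independent.
- **(G2)** The oscillation of $X^{L,R}$ or $Z^L$ on an interval $I$ exceeds $u$ with probability at most $Ce^{-cu^2L/|I|}$.
- **(G3)** For $\lambda\ge0$, $\ \mathbb E\exp(\lambda\sup_I|X^{L,R}|)\le C(1+|I|/L)(R/L)^{\lambda^2/2}$.

The next lemma is a form of the multiscale second-moment method [18].

**Lemma 1.** *For every $\epsilon>0$ there is $K$ such that the following holds for all large integers $N$, all $L\ge1$, and all $\lambda_0,\dots,\lambda_{N-1}\in[-\sqrt2,\sqrt2]$. Call $j$ marked if $|X^{L,NL}-\lambda_j\log N|\le K$ throughout $[jL,(j+1)L]$. Then*

$$\mathbb P\Big(\sum_{j\text{ marked}}N^{\lambda_j^2/2}\ge N^{1-\epsilon}\Big)\ge N^{-\epsilon}.$$

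*Proof.* Fix an integer $m>1/\epsilon$, and split the band at the scales $\ell_i=LN^{i/m}$. Let $E_j$ be the event that each of the $m$ resulting bands lies within $1$ of $\lambda_j(\log N)/m$ at time $jL$. Each constraint has probability $N^{-\lambda_j^2/(2m)+o(1)}$, uniformly.

Condition on band values satisfying these constraints. Each value is at most $C$ times its variance, so the conditional mean varies by $O(1)$ on $[jL,(j+1)L]$. Conditioning does not increase the variances of increments. For large $K$, the event $E'_j=E_j\cap\{j\text{ marked}\}$ therefore has probability at least $\mathbb P(E_j)/2$.

If $\ell_i\le L|j-j'|<\ell_{i+1}$, the first $i$ bands are independent at the two times. Dropping the other constraints at $j'$ gives

$$\mathbb P(E'_j\cap E'_{j'})\le\mathbb P(E'_j)\,\mathbb P(E'_{j'})\,N^{1-i/m+o(1)}.$$

The case $i=0$ also covers $j=j'$. Such pairs form a fraction at most $3N^{(i+1)/m-1}$ of all pairs.

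Hence $V=N^{-1}\sum_j\mathbf 1_{E'_j}/\mathbb P(E'_j)$ has mean one and second moment at most $N^{1/m+o(1)}$. The Paley–Zygmund inequality gives $\mathbb P(V\ge1/2)\ge N^{-\epsilon}$. Since $1/\mathbb P(E'_j)=N^{\lambda_j^2/2+o(1)}$, the claim follows. ∎

## Appendix B: The threshold for a transition

Call a continuous function *tame* if its oscillation on unit intervals is bounded by a fixed constant. Adding a function with unit-interval oscillation at most $1$ preserves tameness, with a larger constant.

**Lemma 2.** *Let $s=y+X^{1,L}$, where $L\ge2$ and $y$ is a deterministic continuous function.*

*(i) If $|y|\ge y_0$ on $[-1,L+1]$ and $0<b<\beta$, then $(0,L]$ contains a transition with probability at most $CL^{1+b^2/2}e^{-by_0}$. In particular, this probability tends to zero if $y_0\ge(\kappa+\delta)\log L$ with $\delta>0$.*

*(ii) Let $\delta,A>0$. If $y$ is tame and $|y|\le(\kappa-\delta)\log L$ on $[0,L]$, then $(0,L]$ is free with probability at most $CL^{-A}$.*

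*Proof.* Part (i) follows from Eq. (A1), (G3) and $\kappa=\inf_{0<b<\beta}(1/b+b/2)$.

For (ii), first consider $s=y+X^{1,N}$ on $[0,N]$, with $y$ tame and $|y|\le(\kappa-\delta/4)\log N$. Put $\Lambda=\sum_{j<N}q(\sup_{[j,j+1]}|s|)$. We claim that, for every $\epsilon>0$ and large $N$,

$$\mathbb P(\Lambda\ge1)\ge N^{-\epsilon}. \tag{B1}$$

Write $y(j)=\theta_j\log N$. Apply Lemma 1 with unit cells and $\lambda_j=-\operatorname{sgn}(\theta_j)\min(|\theta_j|,\beta)$, which satisfies $|\lambda_j|\le\sqrt2$. On a marked cell, $|s|\le(|\theta_j|-|\lambda_j|)\log N+O(1)$. That cell contributes at least $N^{\lambda_j^2/2-J(|\theta_j|)-o(1)}$ to $\Lambda$, where

$$J(\theta)=\theta^2/2\quad(\theta\le\beta),\qquad J(\theta)=\beta\theta-\beta^2/2\quad(\theta>\beta).$$

When $|\theta_j|\le\beta$, this uses only $q>0$, so $\beta=\infty$ is included. The function $J$ is strictly increasing and $J(\kappa)=1$. Thus $J(|\theta_j|)\le1-c$, and Lemma 1 with small $\epsilon$ proves Eq. (B1).

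Now take $N=\lfloor L^{1-\eta}\rfloor$ with $\eta$ small. Apply (G3) with $\lambda=2(A+1)/\delta$, together with (G2). Outside an event of probability $CL^{-A}$, the band $X^{N,L}$ is tame and bounded by $(\delta/2)\log L$ on $[0,L]$.

Condition on such a band. For small $\eta$, the background $y+X^{N,L}$ satisfies the hypothesis of Eq. (B1). Choose $cL^\eta$ blocks of length $N$ at mutual distance at least $N$. Their sums $\Lambda$ are independent, and each is at least $1$ with probability at least $L^{-\eta/2}$. By Eq. (A1), the conditional probability that $(0,L]$ is free is at most $(1-L^{-\eta/2}/2)^{cL^\eta}\le CL^{-A}$. ∎

We will use one consequence repeatedly. Let $2\le L\le R$, and let $s=y+X^{1,R}$ with $y$ tame. For $\lambda\ge0$ and $\delta>0$,

$$\mathbb P\big((0,L]\text{ free}\big)\le Ce^{\lambda\|y\|_\infty}(R/L)^{\lambda^2/2}L^{-\lambda\kappa+\delta}. \tag{B2}$$

To see this, apply Lemma 2(ii) to the background $y+X^{L,R}$. Its tameness fails with exponentially small probability by (G2). The probability that its magnitude exceeds $(\kappa-\delta')\log L$ is bounded by (G3) and Markov's inequality. Taking $\delta'$ small and $A$ large gives Eq. (B2).

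## Appendix C: Dwell times along a single trajectory

We prove Theorem 1. Extend $X$ and $W$ to all real times, and give $s_0$ Lebesgue measure. The resulting infinite measure $\mu$ on pairs $(s,W)$ is invariant under time shifts, with $W$ regarded through its increments.

The increments of $(X,W)$ are mixing, since they are Gaussian with absolutely continuous spectrum. Atkinson's theorem [19] states that a real, integrable, mean-zero cocycle over an ergodic probability-preserving transformation is recurrent. The unit time shift is therefore conservative for $\mu$.

**A stationary solution.** For $\mu$-almost every $s$, there is $K$ such that $|s|\le K$ on infinitely many unit intervals, in both time directions. On such an interval, a large rise of $W$ followed by a large fall forces every solution to visit both endpoints. Solutions are ordered, so they all merge, and a transition occurs.

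Given $s$, these forcing events are independent and have a fixed positive probability. They occur infinitely often in both directions. Hence there is a unique solution on $\mathbb R$. It commutes with time shifts, and its state depends on $W$ only through past increments. Every other solution eventually merges with it.

Let $n_t$ count its transitions in $(0,1]$ that begin a dwell time longer than $t$, and set $\nu=\int n_0\,d\mu>0$. If the drift is bounded by $B$, each crossing takes at least $c/(1+B)$ with conditional probability at least $1/2$. With $O=\sup_{[-1,1]}|X|$, the strong Markov property gives

$$\mathbb E(n_0\mid s)\le C\,p\big((|s_0|-O)_+\big)\,(1+|s_0|+O)^C.$$

The right side is $\mu$-integrable, so $\nu<\infty$.

**Convergence.** By Hopf's ratio ergodic theorem [20], the ratio of the ergodic sums of $n_t$ and $n_0$ converges almost everywhere to an invariant function $\Phi\in[0,1]$, with $\int\Phi n_0\,d\mu=\int n_t\,d\mu$. We show directly that $\Phi$ is constant. General ergodicity results for Gaussian skew products are in Ref. [21].

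By merging, $\Phi$ is unchanged when a smooth compactly supported function $h$ is added to $s$. Since $1/S(f)\le C(|f|+f^2)$, the squared Cameron–Martin norm of $h-h(0)$ is at most $C\int(|f|+f^2)|\hat h(f)|^2df$.

Choose such an $h$ with $h(0)=1$, and put $h_m(t)=m^{-1}\sum_{j=1}^mh(2^{-j}t)$. Then $|\hat h_m(f)|\le Cm^{-1}\min(2^m,|f|^{-1},|f|^{-3})$, so the squared norm of $h_m-1$ is $O(1/m)$. For every real $a$,

$$\Phi(s_0,X,W)=\Phi\big(s_0+a,\,X+a(h_m-1),\,W\big)\quad\text{almost everywhere.}$$

Cameron–Martin translations act continuously in probability on bounded measurable functions. Letting $m\to\infty$ shows that $\Phi$ does not depend on $s_0$. Ergodicity of the increments then makes it constant, equal to $\Psi(t)=\nu^{-1}\int n_t\,d\mu$.

This proves convergence for almost every $s_0$. Adding $ah$ maps the law started at $s_0$ to one equivalent to the law started at $s_0+a$. Convergence therefore holds for every $s_0$.

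**An exact identity.** Let $F(t)=\mu\big((0,t]\text{ not free}\big)$. Decomposing according to the last transition in $(0,t]$ and using stationarity gives

$$F(t)=\nu\int_0^t\Psi(u)\,du.$$

This is the classical wandering-rate identity [20]. Since $\Psi$ is nonincreasing, for $t'>t$,

$$\frac{F(t')-F(t)}{t'}\le\nu\Psi(t)\le\frac{F(t)}t. \tag{C1}$$

**Part (a).** In Eq. (A2), change variables from $s_0$ to $y=s_0-X_0^{1,t}$. Then $F(t)$ is the integral over $y$ of the transition probability for $s=y+Z^t+X^{1,t}$.

By (G2), $\sup_{[-1,t+1]}|Z^t|$ has bounded mean, and $Z^t$ is tame on this interval with high probability. Integrating the minimum of $1$ and the bound in Lemma 2(i) gives $F(t)\le2(1/b+b/2)\log t+C$ for every $0<b<\beta$. Lemma 2(ii) gives $F(t)\ge(2-o(1))(\kappa-\delta)\log t$.

Thus $F(t)\sim2\kappa\log t$. Equation (C1) with $t'=t^{1+\epsilon}$ completes the proof of Eq. (6).

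**Part (b).** Here $\mathbb EX_t^2\asymp t^{2H}$ for $t\ge1$. Equation (A1) and Dudley's bound give

$$F(t)\le2\,\mathbb E\sup_{[-1,t+1]}|X|+2\int_0^\infty\min\big(1,(t+1)p(y)\big)\,dy\le Ct^H.$$

Let $G$ count the intervals $[j,j+1]\subset[0,t]$ on which $|s|\le K$. For large fixed $K$,

$$\int G\,d\mu\ge ct,\qquad\int G^2d\mu\le C\sum_{0\le i,j<t}(1+|i-j|)^{-H}\le Ct^{2-H}.$$

By Cauchy–Schwarz, $F(t)\ge q(K)\,\mu(G\ge1)\ge ct^H$. Now use Eq. (C1) with $t'$ a large fixed multiple of $t$.

**Part (c).** Let $\mu$ be $\sqrt{\tau_s}$ times the stationary law. The stationary solution and the identity for $F$ are unchanged, and Birkhoff's theorem gives convergence.

Under $\mu$, the density of $s_0$ is bounded above everywhere and bounded below on $[-1,1]$, uniformly in $\tau_s$. For $0\le t\le\tau_s+2$, write $s_t=e^{-t/\tau_s}s_0+X'_t$. The process $X'$ is independent of $s_0$, its variance is comparable to $t$, and $\mathbb E\sup_{[0,t]}|X'|\le C\sqrt t$. Also, $e^{-t/\tau_s}\ge e^{-3}$.

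The estimate of $\nu$ and those of part (b) therefore apply with $H=1/2$. They give $\nu\asymp1$ and $F(t)\asymp\sqrt t$ for $1\le t\le\tau_s$. Equation (C1) concludes the proof. ∎

## Appendix D: Dwell times in a finite recording

We prove Theorem 2. Relabel the recording window as $[0,T]$. By Eq. (A2) and (G1), on this window

$$s_t=z+\zeta_t+X^{1,T}_t, \tag{D1}$$

with three independent terms. The constant $z$ is Gaussian with mean $s_0$ and variance $\log T+O(1)$, and $\zeta_t=Z^T_{T+t}$. The norm $\|\zeta\|_\infty$ is tight.

With high probability, $\zeta$ is tame and $|z|,\|\zeta\|_\infty\le(\log T)^{2/3}$. Here and in Appendix E, conditional estimates are uniform over such $z$ and $\zeta$.

**Upper bound.** Divide the window into cells of length $L=T^a$, where $0<a<1$. Apply Eq. (B2) with $R=T$ and $\lambda=\kappa a/(1-a)$. The expected number of free cells is at most $T^{\Sigma(a)+o(1)}$.

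Every dwell interval longer than $2L$ contains a free cell. Markov's inequality and continuity of $\Sigma$ give both upper bounds, since $\Sigma(a)<0$ for $a>a_{\max}$.

Free cells cover at least a third of each such interval. The total duration of these intervals is therefore at most $T^{a+\Sigma(a)+o(1)}$ with high probability.

**Lower bound.** Let $a<a_{\max}$ and choose $\lambda\in(\kappa a/(1-a),\sqrt2)$. Set $N=\lfloor T^{1-a-\eta}\rfloor$ with $\eta$ small. There are $cT^\eta$ blocks of length $NL$ on which $X^{L,NL}$ is independent.

Apply Lemma 1 to each block with $\epsilon=\eta/2$. With high probability, at least $N^{1-\lambda^2/2-\eta}$ cells satisfy $X^{L,NL}\ge\lambda\log N-K$ throughout. By (G3) with exponent $\sqrt2$, we also have $|X^{NL,T}|\le2\eta\log T$ on the window with high probability.

For small $\eta$, the background $z+\zeta+X^{L,T}$ exceeds $(\kappa+\delta)\log L$ on these cells, for some $\delta>0$. Trim one unit from each end of each cell. By Lemma 2(i), each trimmed cell is free with conditional probability $1-o(1)$. By Markov's inequality, at least half of them are free with high probability.

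Letting $\lambda\downarrow\kappa a/(1-a)$ and $\eta\downarrow0$, we find that intervals of length at least $L-2$ occupy a time at least $T^{a+\Sigma(a)-o(1)}$.

The function $a+\Sigma(a)$ is strictly decreasing. For $a'>a$, intervals longer than $2T^{a'}$ therefore occupy a negligible part of that time. The remaining intervals number at least $T^{a+\Sigma(a)-a'-o(1)}$. Letting $a'\downarrow a$ and using continuity proves both lower bounds. ∎

## Appendix E: Scaling limit of the walker

We prove Theorem 3, starting from Eq. (D1). Let $\tau(t)$ be the length $\tau_i$ of the interval containing $t$, and define

$$Q(u)=\int_0^{uT}\tau(t)\,dt,\qquad D=T^{0.3},\qquad R=T^{0.65},\qquad\Theta=T^{\alpha^2/2}.$$

Then $Q(1)=Q_T$. The main task is to prove that $Q(\cdot)/Q(1)\Rightarrow M$.

**Step 1: Long intervals are negligible.** For dyadic $L\in[D/4,T]$, intervals with $2L<\tau_i\le4L$ contribute to $Q_T$ at most $16L^2$ times the number of free cells of length $L$.

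Write $L=T^a$ and apply Eq. (B2), with upper scale $T$ and $\lambda=\alpha+\eta$. By Eq. (10), the expected contribution is at most $T$ to the power

$$1+\frac{\alpha^2}2-\eta(\alpha+\kappa)(a-a_*)+\frac{\eta^2}2+\delta+o(1).$$

Here $a\ge0.3-o(1)$ and $a_*<0.3$. Choose $\eta$ small, then $\delta$ small, and sum over $L$. With high probability,

$$\sum_{\tau_i>D}\tau_i^2\le T^{1-c}\Theta. \tag{E1}$$

**Step 2: Localization.** For $3D<t<T-D$, restart Eq. (1) from $-1$ at time $t-3D$, with the same $s$ and $W$. If $t$ lies between consecutive transitions of this solution that are at most $D$ apart, let $\tilde\tau(t)$ be their distance. In all other cases, set $\tilde\tau(t)=0$. This variable depends only on $s$ and the increments of $W$ on $[t-3D,t+D]$.

Suppose that the true interval containing $t$ and its two predecessors all have length at most $D$. The true solution then makes three transitions in $[t-3D,t]$. By the second, it has visited both endpoints and merged with the restarted solution. Hence $\tilde\tau(t)=\tau(t)$.

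Each long interval spoils at most two later intervals, so

$$\int_0^T|\tau-\tilde\tau|\,dt\le3\sum_{\tau_i>D}\tau_i^2+4D^2. \tag{E2}$$

**Step 3: Averaging over fast modes.** Write $s=\phi+X^{1,R}$, with $\phi=z+\zeta+\xi$ and $\xi=X^{R,T}$. The variance of $\xi$ is $\sigma^2=0.35\log T+O(1)$. Let $g(y)$ be the mean of $\tilde\tau(t)$, for $3D<t<T-D$, when $\phi$ is replaced by the constant $y$.

By (G2) and (G3), with high probability $|\phi|\le\log^2T$ and $\phi$ oscillates by at most $T^{-0.17}$ on every interval of length $4D$ in the window. Condition on such a $\phi$. Outside an event of superpolynomially small probability, $|X^{1,R}|\le\log^2T$ as well.

On $[t-3D,t+D]$, replacing $\phi$ by the constant $\phi_t$ then changes the drift by at most $T^{-0.17}(\log T)^C$. The corresponding Girsanov martingale has quadratic variation at most $T^{-0.03}$. Under either law, the log-likelihood ratio has magnitude at most $T^{-0.01}$, except with probability $2\exp(-cT^{0.01})$. Since $\tilde\tau\le D$, uniformly for $3D<t<T-D$,

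$$\mathbb E[\tilde\tau(t)\mid\phi]=(1+o(1))\,g(\phi_t)+o(1).$$

Given $\phi$, the values of $\tilde\tau$ at times more than $R+4D$ apart are independent. The conditional variance of $\int_0^{uT}\tilde\tau\,dt$ is therefore at most $3RD=3T^{0.95}$ times its conditional mean $m$. Note that $\sqrt{T^{0.95}m}\le T^{-0.01}m+T^{0.96}$.

Chebyshev's inequality and Eqs. (E1) and (E2) now give, for each $u$,

$$\frac{Q(u)}T=(1+o_{\mathbb P}(1))\int_0^ug(\phi_{Tv})\,dv+O_{\mathbb P}(T^{-c}\Theta). \tag{E3}$$

**Step 4: Selection of the level.** We claim that

$$g(y)\le T^{o(1)}R^{\alpha^2/2}e^{\alpha|y|}\quad\text{uniformly in }y, \tag{E4}$$

and that the matching lower bound holds when $\big||y|-\alpha\sigma^2\big|\le1$.

If $\tilde\tau(t)>2L$, one of the two intervals of length $L$ adjacent to $t$ is free. By Eq. (B2) with $\lambda=\alpha$ and Eq. (10), each is free with probability at most

$$CL^{-1+\delta}R^{\alpha^2/2}e^{\alpha|y|}. \tag{E5}$$

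Multiplying by $4L$ and summing over dyadic $L\in[2,D]$ proves Eq. (E4).

For the lower bound, take $L=T^{a_*}$, so that $\kappa\log L=\alpha\log(T/L)$. A Gaussian tail estimate and (G2) show that, with probability at least $(R/L)^{-(\alpha+\delta)^2/2-o(1)}$,

$$\operatorname{sgn}(y)X^{L,R}\ge(\alpha+\delta)\log(R/L)-(\log T)^{2/3}\quad\text{on }[t-1,t+L+1].$$

On this event, $|y+X^{L,R}|\ge\kappa\log L+\delta\log(R/L)-o(\log T)$. By Lemma 2(i), $(t,t+L]$ is then free with conditional probability $1-o(1)$. Since $\delta$ is arbitrary, this interval is free with probability at least

$$T^{-o(1)}(R/L)^{-\alpha^2/2}=T^{-o(1)}L^{-1}R^{\alpha^2/2}e^{\alpha|y|},$$

where the equality uses Eq. (10).

When it is free, $\tilde\tau(t)\ge L$ unless an interval of length $D/2$ adjacent to $t$ is also free. By Eq. (E5), that exception is negligible, because $D/L$ is a positive power of $T$. This proves the lower bound.

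For a sequence $\eta_T\to0$, define

$$g_\pm(y)=g(y)\,\mathbf 1\{|y\mp\alpha\sigma^2|\le\eta_T\log T\},\qquad G_\pm(y)=\mathbb E\,g_\pm(y+\xi_0).$$

Take $\eta_T\gg(\log T)^{-1/3}$. Uniformly for $|y|\le2(\log T)^{2/3}$, our two bounds on $g$ and Gaussian tilting give

$$G_\pm(y)=T^{o(1)}\Theta,\qquad\mathbb E\,(g-g_+-g_-)(y+\xi_0)\le T^{o(1)-c\eta_T^2}\Theta. \tag{E6}$$

The bounds on these $o(1)$ terms do not depend on $\eta_T$. We may thus let $\eta_T\to0$ so slowly that the remainder is $o(\min_\pm G_\pm)$, uniformly in this range.

Differentiating the Gaussian density in $G_\pm$, and using the support of $g_\pm$, gives in the same range

$$(\log G_\pm)'(y)=\pm\alpha+o(1). \tag{E7}$$

**Step 5: Convergence to multiplicative chaos.** Fix a sign and condition on $z$ and $\zeta$. Define the mean-one processes

$$A(u)=\frac{g_\pm(\phi_{Tu})}{G_\pm(z+\zeta_{Tu})},\qquad A_\epsilon(u)=\exp\Big(\pm\alpha X^{\epsilon T,T}_{Tu}-\frac{\alpha^2}2\Gamma^{\epsilon T,T}(0)\Big).$$

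Let $d=|u-v|>0$ and $\Gamma_\epsilon(d)=\int_\epsilon^1(1-d/\ell)_+\,d\ell/\ell$. The correlation of $\xi_{Tu}$ and $\xi_{Tv}$ is $r=\Gamma^{R,T}(Td)/\sigma^2$. The covariance formula gives

$$r\sigma^2\to\Gamma_0(d),\qquad r\sigma^2\le\log(1/d)+C,\qquad 0\le r\le1-d.$$

The moment $\mathbb E[A(u)A(v)]$ is an average, over values $a,b=(\pm\alpha+o(1))\sigma^2$, of the ratio of the joint Gaussian density to the product of its marginals:

$$\frac1{\sqrt{1-r^2}}\exp\frac{2rab-r^2(a^2+b^2)}{2\sigma^2(1-r^2)}.$$

This ratio converges to $e^{\alpha^2\Gamma_0(d)}$. Using $2ab\le a^2+b^2$, it is at most $Cd^{-1/2-\alpha^2-o(1)}\le Cd^{-0.9}$, since $\alpha^2<0.35$. The convergence therefore holds in $L^1([0,1]^2)$.

Gaussian tilting and Eq. (E7) give

$$\mathbb E[A(u)A_\epsilon(v)]=\frac{G_\pm\big(z+\zeta_{Tu}\pm\alpha\Gamma^{\epsilon T,T}(Td)\big)}{G_\pm(z+\zeta_{Tu})}\longrightarrow e^{\alpha^2\Gamma_\epsilon(d)}.$$

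The moment $\mathbb E[A_\epsilon(u)A_\epsilon(v)]$ has the same limit, and both convergences are uniform. Consequently, uniformly over deterministic weights $|\psi|\le1$,

$$\limsup_{T\to\infty}\mathbb E\Big|\int_0^1\psi\,(A-A_\epsilon)\,du\Big|^2\le\iint\big(e^{\alpha^2\Gamma_0}-e^{\alpha^2\Gamma_\epsilon}\big)\,du\,dv. \tag{E8}$$

The right side tends to zero with $\epsilon$.

Set $m_\pm(u)=G_\pm(z)^{-1}\int_0^ug_\pm(\phi_{Tv})\,dv$. Equations (E7) and (E8) and the tightness of $\|\zeta\|_\infty$ show that

$$m_\pm(u)-\int_0^ue^{\pm\alpha\zeta_{Tv}}A_\epsilon(v)\,dv\longrightarrow0$$

in probability, as $T\to\infty$ and then $\epsilon\to0$. The last integral is independent of $z$.

By convergence of covariances and (G2), the process $\zeta_{Tv}+X^{\epsilon T,T}_{Tv}$ converges in law to $Y^\epsilon_v$, up to a random additive constant. As $\epsilon\to0$, the limiting integrals converge to the distribution function of Kahane's chaos measure, whose normalization is $M$. By symmetry, both signs give the same law.

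It remains to compare the signs. By Eq. (E7), the set of admissible $z$ with $|\log(G_+(z)/G_-(z))|\le K$ has length $O(K)$. The density of $z$ is $O((\log T)^{-1/2})$. Thus the ratio of the smaller coefficient to the larger tends to zero in probability.

Let $\varsigma$ be the sign of the larger coefficient. It depends only on $z$. Equations (E3) and (E6) give

$$\frac{Q(u)}{T\,G_\varsigma(z)}=m_\varsigma(u)+o_{\mathbb P}(1).$$

Hence $Q_T=T^{1+o(1)}\Theta$ in probability, and $Q(\cdot)/Q(1)$ converges to $M$ in finite-dimensional distributions. These functions are increasing and $M$ is continuous, so the convergence holds in the uniform topology.

**Step 6: The walker.** Given the dwell times, the displacements $\sqrt{2/Q_T}\,\tau_i\mathbf e_i$, with headings $\mathbf e_i$, are independent and centered. Their covariance matrices are $(\tau_i^2/Q_T)I$. By Eq. (E1), $\max_i\tau_i^2/Q_T\to0$ in probability, so Lindeberg's condition holds.

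Place the partial sums at the times $\sum_{j\le i}\tau_j^2/Q_T$ and interpolate linearly. By the invariance principle for Lindeberg arrays [22], the conditional law of this polygon converges in probability to that of $\mathbf B$. The polygon and the clock therefore converge jointly, to independent limits. The left side of Eq. (9) is exactly this polygon evaluated at $Q(u)/Q(1)$. ∎

## Appendix F: Arrhenius bounds for the two landscapes

Taking a constant path $s=y$ shows that $q(y)\le p(y)$. It thus suffices to bound $p$ from above and, when $\beta<\infty$, to bound $q$ from below.

**Quartic double well.** Suppose $|s|\ge y$, and put $h=ky^2$. The reflected diffusion $r=|x|$ has drift at least $b(r)=4hr(1-r^2)$. A transition in $(1,2]$ requires either that $r$ avoid $1$ during $[0,1]$, or that it go from $1$ to $0$ within time $2$. By comparison, both probabilities can be bounded using the drift $b$.

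Let $\Phi(r)=h(1-r^2)^2/T_x$. For $r'\le r$, we have $\Phi(r')-\Phi(r)\ge ch(r-r')r(1-r^2)$. For large $h$, the mean time to reach $1$ from any point is at most

$$\frac1{T_x}\int_0^1\int_0^re^{\Phi(r)-\Phi(r')}\,dr'\,dr\le\frac{C\log h}h.$$

Iterating Markov's inequality bounds the first probability by $e^{-ch/\log h}$.

The function $\psi(r)=T_x^{-1}\int_r^1\int_{r'}^1e^{\Phi(r')-\Phi(r'')}\,dr''\,dr'$ satisfies $T_x\psi''+b\psi'=1$ and $\psi(1)=\psi'(1)=0$. Optional stopping bounds the second probability by $2/\psi(0)\le Ce^{-ch}$. Since $h=ky^2$, we obtain $\beta=\infty$.

**Tilted landscape.** By symmetry, suppose $s\ge y$. The drift is at most $-h$, where $h=ky-\|U_0'\|_\infty$. Avoiding $-1$ during $[0,1]$ requires $\sqrt{2T_x}W_1\ge h-2$, which has probability at most $e^{-ch^2}$ for large $h$.

Otherwise, a transition in $(1,2]$ requires a passage from $-1$ to $1$ within time $2$. Use $\psi(x)=e^{h(x+1)/T_x}-h(x+1)/T_x-1$. This function is increasing, with $\psi(-1)=\psi'(-1)=0$ and $T_x\psi''-h\psi'=h^2/T_x$. Optional stopping bounds the passage probability by

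$$\frac{2h^2}{T_x\psi(1)}=e^{-(2k/T_x+o(1))y}.$$

If $|s|\le y$, the drift has magnitude at most $h'=ky+\|U_0'\|_\infty$. An increment of $\sqrt{2T_x}W$ of size $4$ in the required direction, over the time $2/h'$, forces a transition. Its probability is $e^{-(2/T_x+o(1))h'}$. Hence $\beta=2k/T_x$. ∎

## References

1. A. C. Costa, G. Sridhar, C. Wyart and M. Vergassola, *Fluctuating landscapes and heavy tails in animal behavior*, arXiv:2301.01111.
2. E. Korobkova *et al.*, Nature **428**, 574 (2004).
3. D. W. Sims *et al.*, Nature **451**, 1098 (2008).
4. G. M. Viswanathan *et al.*, Nature **401**, 911 (1999).
5. Y. Tu and G. Grinstein, Phys. Rev. Lett. **94**, 208101 (2005).
6. P. Dutta and P. M. Horn, Rev. Mod. Phys. **53**, 497 (1981).
7. E. Bacry, J. Delour and J.-F. Muzy, Phys. Rev. E **64**, 026103 (2001); E. Bacry and J.-F. Muzy, Commun. Math. Phys. **236**, 449 (2003).
8. J.-P. Kahane, Ann. Sci. Math. Québec **9**, 105 (1985); R. Rhodes and V. Vargas, Probab. Surveys **11**, 315 (2014).
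9. D. Carpentier and P. Le Doussal, Phys. Rev. E **63**, 026110 (2001).
10. M. Ding and W. Yang, Phys. Rev. E **52**, 207 (1995).
11. G. M. Molchan, Commun. Math. Phys. **205**, 97 (1999).
12. N. Fuchikami and S. Ishioka, Proc. SPIE **5471**, 29 (2004).
13. I. Goychuk and P. Hänggi, arXiv:0705.3718.
14. B. Levit and S. Reuveni, arXiv:2609.26925.
15. O. Daviaud, Ann. Probab. **34**, 962 (2006).
16. Y. V. Fyodorov, P. Le Doussal and A. Rosso, arXiv:1207.4614.
17. M. Biskup and O. Louidor, arXiv:1612.01424.
18. N. Kistler, *Derrida's random energy models*, in Lecture Notes in Mathematics **2143** (Springer, 2015).
19. G. Atkinson, J. London Math. Soc. (2) **13**, 486 (1976).
20. J. Aaronson, *An Introduction to Infinite Ergodic Theory* (AMS, 1997).
21. A. Marrakchi and S. Vaes, arXiv:2006.07238.
22. Yu. V. Prokhorov, Theory Probab. Appl. **1**, 157 (1956).
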